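# The Price of an Unknown Budget in Adaptive Sampling for Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much a discovery algorithm loses when it is not told its labeling budget. In Adaptive Sampling for Discovery (ASD), introduced by Xu, Shim, Tewari and Zimmerman, each point can be labeled once and the benchmark is the set of the best $T$ points. We work in their graph model and allow edge weights. We first determine the minimax regret within a factor $O(\log^3 n)$ for every graph on $n$ nodes and every known budget, using a polynomial-time algorithm. This regret can fall polynomially as the budget grows. We then suppose that the budget is only known to be at most $H\le n/2$. In the worst case over weighted graphs, the best achievable ratio to the known-budget regret is $H^{1/14}$, up to logarithmic factors. For unweighted graphs the exponent lies between $1/16$ and $1/14$.

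## 1 Introduction

A laboratory that screens candidates one at a time often does not know when the campaign will stop. Xu et al. [1] model such screening as Adaptive Sampling for Discovery (ASD): an algorithm labels $T$ distinct points of a finite pool and is compared with the best $T$ points. Their information-directed sampling (IDS) algorithm takes $T$ as an input. We ask whether this input is necessary. We study the question in their graph model, where labeling a node also gives noisy observations of its neighbors.

**Multi-arm bandit.** For bandits with graph feedback [2, 3], the long-horizon minimax regret is about $\sqrt{\alpha T}$, where $\alpha$ is the independence number. Kocák and Carpentier [4] determine it up to logarithms for every graph with self-loops and every horizon. Their rate is built from $T^{1/2}$ and $T^{2/3}$ terms, so the doubling trick [5] attains it without knowledge of the horizon. Wu et al. [6] introduce the weighted Gaussian feedback that we use, and Wen [7] treats semi-bandits. In all these works an arm can be pulled repeatedly, so a suboptimal arm is suboptimal at every horizon. In ASD, a label that is a mistake for one budget can be correct for a larger one.

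**Other related literature.** For ASD on graphs, [1] gives upper bounds in terms of clique covers and maximal independent sets, without matching lower bounds. Sleeping experts with graph feedback [8] allow changing action sets, but their regret never forgives an early mistake. Limits on repeated pulls have also been studied under Lipschitz structure [9] and cluster structure [10]. In Bayesian active search, the optimal policy depends on the remaining budget [11]. That literature concerns the utility under a given prior rather than minimax regret. Polynomial costs of adaptation are known in bandits for other parameters, such as smoothness [12].

**Main contributions.** We define a graph parameter $\Phi(G,T)$ and show that it gives the minimax regret of ASD up to logarithms (Theorem 1). We then prove that an unknown budget costs at most a factor $H^{1/14}$, and that this exponent is exact for weighted graphs (Theorems 2 and 3). One algorithm gives both upper bounds.

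Several ingredients come from earlier work. The comparison of regret with information is due to Russo and Van Roy [13]. Exploration by linear programming appears in [6, 14]. The distinction between exploring from inside and from outside a set of good arms is central to [4]. Our regret decomposition is of the type used by Vera and Banerjee [15].

## 2 Formulation

**Notations.** We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. We let $y_+=\max\{y,0\}$ and $\Lambda=\log(2n)$.

**Discovery on a graph.** A weighted graph $G$ has a node set $V$ of size $n\ge2$ and known weights $a_{xv}=a_{vx}\in[0,1]$, with $a_{vv}=0$. It is *unweighted* if all weights are $0$ or $1$, which is the case considered in [1]. For $S\subseteq V$, let $d_S(v)=\sum_{x\in S}a_{xv}$.

The nodes have unknown means $\mu\in[0,1]^V$. At step $t=0,1,\dots$, an algorithm selects a node $X_t$ outside $L_t=\{X_0,\dots,X_{t-1}\}$. It receives a label from $\mathcal N(\mu_{X_t},1)$. For each $v$ with $a_{X_tv}>0$, it also observes $Y_{t,v}\sim\mathcal N(\mu_v,1/a_{X_tv})$. All noises are independent. Our upper bounds also hold for sub-Gaussian noise with these variance proxies.

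For $1\le T<n$, the regret and the minimax regret are
$$R_T=\max_{|S|=T}\sum_{v\in S}\mu_v-\sum_{v\in L_T}\mu_v,\qquad \mathcal R^*(G,T)=\inf_{\mathcal A}\sup_\mu\mathbb E R_T .$$
If $\tau$ lies between the $T$-th and $(T+1)$-th largest means, endpoints included, then
$$R_T=\sum_{v\in L_T}(\tau-\mu_v)_++\sum_{v\notin L_T}(\mu_v-\tau)_+ .\tag{1}$$

**Unknown budget.** The algorithm $\mathcal A$ above may depend on $T$. If it only knows that $T\le H$, the best guarantee it can offer is
$$\operatorname{Price}(G,H)=\inf_{\mathcal A}\ \max_{1\le T\le H}\ \frac{\sup_\mu\mathbb E R_T}{\mathcal R^*(G,T)} .$$
We take $H\le n/2$, in keeping with the large pools of [1].

**Connections to bandit problem.** Bandit analyses, and the analysis in [1], charge each step its gap to the best available node. The exact charge in ASD is smaller and depends on the budget. Let $\tau_t(h)$ be the $h$-th largest mean outside $L_t$.

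**Proposition 1.** *We have $R_T=\sum_{t<T}\Delta_t(T)$, where $\Delta_t(T)=(\tau_t(T-t)-\mu_{X_t})_+$.*

All proofs are in the appendices.

## 3 Tolerance-directed Sampling and Generic Regret Bound

Our algorithm takes a tolerance $\eta(T)\in[0,\infty]$ for each possible budget. It labels the safest node unless some budget is more uncertain than its tolerance allows.

Each unlabeled node has an interval $[l_v,u_v]$, initially $[0,1]$. Whenever $d=d_{L_t}(v)\ge1$, we form the interval of radius $4\sqrt{\Lambda/d}$ around $d^{-1}\sum_{s<t}a_{X_sv}Y_{s,v}$. Its nearest-point projection onto the previous interval becomes the new interval. Thus the intervals are nested, and
$$u_v-l_v\ge\epsilon\quad\Longrightarrow\quad d_{L_t}(v)\le 64\Lambda/\epsilon^2 .\tag{2}$$

The following quantities refer to the current step and to unlabeled nodes only. Let $\theta=\max_v l_v$, and call a maximizer the *leader*. Let $P=\{v:u_v\ge\theta\}$. The *cost* of $x$ is $c_x=(\theta-u_x)_+$, which vanishes on $P$.

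**Definition 1 (Ambiguity).** For a scale $\epsilon\in\mathcal E=\{2^{-j}:0\le j\le\lceil2\log_2n\rceil\}$, let $i=\lfloor\theta/\epsilon\rfloor$ and
$$Q_\epsilon=\{v:u_v\ge(i-8)\epsilon\},\qquad F_\epsilon=\{v\in Q_\epsilon:u_v-l_v\ge\epsilon\}.$$
For $1\le h<|P|$, the ambiguity with $h$ labels remaining is
$$D(h)=\max_{\epsilon\in\mathcal E}\epsilon K_\epsilon(h),\qquad K_\epsilon(h)=\min\{h,\ |Q_\epsilon|-h,\ |F_\epsilon|\}.$$

The three terms count the remaining labels, the surplus candidates and the poorly observed candidates. Note that $P\subseteq Q_\epsilon\subseteq Q_{2\epsilon}$, that nodes of $Q_\epsilon$ cost at most $9\epsilon$, and that $D(h)/h$ is nonincreasing in $h$.

**Algorithm 1 (Tolerance-directed sampling).** At each step $t$:

1. Find the least $h$ with $1\le h<|P|$ and $D(h)>\eta(t+h)$. If there is none, label the leader and end the step.
2. Let $\epsilon$ attain $D(h)$, and set $\pi_x=|F_\epsilon|^{-1}\sum_{v\in F_\epsilon}a_{xv}$.
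3. Solve the linear program
$$g=\max\Big\{\epsilon^2\sum_xz_x\pi_x:\ z\in[0,1]^{V\setminus L_t},\ \sum_xz_x=h,\ \sum_xz_xc_x\le D(h)\Big\}.$$
4. Draw $X_t$ from $z/h$, where $z$ is an optimal solution.

The program is feasible because $|P|>h$. A step that solves it is called *exploring*. We denote its quantities by $h_t,\epsilon_t,i_t,K_t,F_t,g_t$ and $D_t=\epsilon_tK_t$. Its *target* is $T_t=t+h_t$, its *band* is the pair $(\epsilon_t,i_t)$, and its *information ratio* is $\Psi_t=D_t/g_t$.

**Lemma 1.** *For all tolerances, all means and all $T<n$,*
$$\mathbb ER_T\lesssim\Lambda^2\eta(T)+\Lambda\,\mathbb E\sum_{t\text{ exploring},\ T_t\le T}\frac{D_t}{h_t}+\frac1n .$$

**Lemma 2.** *Let $\mathcal T$ be a set of exploring steps with $g_t>0$, where membership of $t$ is decided before $X_t$ is drawn. Then*
$$\mathbb E\sum_{t\in\mathcal T}\frac{D_t}{h_t}\lesssim\Lambda^2\,\mathbb E\sum_{\text{bands }b}\ \max_{t\in\mathcal T\text{ in band }b}\Psi_t ,$$
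*where an empty maximum is zero.*

It remains to bound the information ratios in terms of the graph.

## 4 Bounding Information Ratio on Graphs

### 4.1 A graph parameter

**Definition 2 (Discovery complexity).** For $1\le T<n$, let
$$\Phi(G,T)=\max_{\substack{A,B\subseteq V\text{ disjoint}\\|A|=T,\ |B|\le T}}\ \min_{W\subseteq V}\left\{|W|+\sum_{v\in B}\frac1{\sqrt{1+d_{A\cup B\cup W}(v)}}\right\}.$$

We write $\Phi(T)$ when $G$ is clear. Here $A$ is an acceptable selection, $B$ is a set of challengers, and $W$ is a set of nodes labeled only for their information. The sum measures the uncertainty that remains about the challengers.

As in [1], let $\mathcal C_T$ be the maximum, over induced subgraphs on $n-T$ nodes, of the size of a smallest maximal independent set.

**Proposition 2.**

*(a) We always have $\Phi(T)\ge n^{-1/2}$. If $T\le n/2$, then $\Phi(T)\ge\sqrt{T/3}$.*

*(b) For unweighted graphs, $\Phi(T)\le\min\{\sqrt{\alpha T},\ 3\mathcal C_T^{1/3}T^{2/3}\}$.*

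*(c) Let $G$ consist of $s$ independent nodes, all joined to every node of a clique of size at least $2T$. Then $\Phi(T)\asymp\sqrt T+\min\{T,(s-T)_+\}^{2/3}$.*

Lemma 2 sums over bands, and there may be polynomially many. The next lemma shows that exploration in many bands is automatically more efficient.

Two exploring steps have the same *type* if they have the same $\epsilon_t$ and the same $\lfloor\log_2K_t\rfloor$. A *chain* is a sequence of exploring steps $t_1<\dots<t_N$ of one type whose indices $i_{t_j}$ differ pairwise by at least $17$. A single exploring step is a chain.

**Lemma 3.** *There is a constant $C_0\ge1$ such that the following holds for every chain, with $D=\min_jD_{t_j}$ and $\Psi=\min_j\Psi_{t_j}$.*

*(a) $t_{j+1}\ge T_{t_j}$ for all $j<N$.*

*(b) If $T_{t_N}\le2T_{t_1}$ and $D\ge C_0\sqrt\Lambda\,\Phi(T_{t_1})$, then $\Psi\lesssim\Phi(T_{t_1})^2/(N^2D)$.*

*(c) If $T_{t_N}\le T\le n/2$ and $D\ge C_0\sqrt\Lambda\,\Phi(T)$, then $\Psi\lesssim T\Phi(T)^2/(N^2D^2)$.*

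### 4.2 Known budget

**Theorem 1.** *For every weighted graph and every $1\le T<n$,*
$$\frac{\Phi(G,T)}{32}\le\mathcal R^*(G,T)\lesssim\Lambda^3\,\Phi(G,T).$$
*The upper bound is attained by Algorithm 1 with $\eta(T)=0$ and all other tolerances infinite.*

This algorithm runs in polynomial time and never computes $\Phi$. The lower bound holds for the Bayesian regret under a product prior.

For bounded outcomes, the bound stated in [1] is $\min\{\sqrt{\chi T},(\mathcal C_TT)^{2/3}\}$, where $\chi\ge\alpha$ is the clique cover number. By Proposition 2(b), Theorem 1 improves both terms, apart from logarithms.

Proposition 2(c) concerns the star-shaped graphs of [1]. There the minimax regret is about $s^{2/3}$ at budget $s/2$, but only about $s^{1/2}$ at budget $s$. With the larger budget, rejecting an outer node frees a label for an informative central node.

### 4.3 Unknown budget

Since the minimax regret can fall, exploration that is affordable for a small budget may be too expensive for a larger one. Our main results measure this conflict.

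**Theorem 2.** *For every weighted graph and every $H\le n/2$,*
$$\operatorname{Price}(G,H)\lesssim\Lambda^6H^{1/14}.$$

**Theorem 3.** *For every sufficiently large $H$, there are a weighted graph $G$ and an unweighted graph $G'$, each on $2H$ nodes, such that*
$$\operatorname{Price}(G,H)\gtrsim\frac{H^{1/14}}{\log^{10}H},\qquad\operatorname{Price}(G',H)\gtrsim\frac{H^{1/16}}{\log^{10}H}.$$

The exponent can be read from Lemma 3. Suppose we aim for a ratio $\lambda$, and consider budgets $T'<T$. We explore for $T'$ only when $D\gtrsim\lambda\Phi(T')$. By part (b), this is affordable at $T$ unless $\Phi(T')\gtrsim\lambda^2\Phi(T)$. In that case, part (c) bounds the loss by $T/\lambda^6$. This is at most $\lambda\sqrt T\lesssim\lambda\Phi(T)$ once $\lambda^{14}\ge T$. Theorem 3 shows that both bounds can be tight on one graph, using only $O(\log H)$ candidate budgets.

## 5 Discussion

In discovery on graphs, knowing the budget is worth a polynomial factor in regret, and we have found its worst-case exponent over weighted graphs. Three questions remain open. First, for unweighted graphs we only locate the exponent in $[1/16,1/14]$. Second, the tolerances in Theorem 2 use the values $\Phi(G,T)$, and we give no efficient method to compute them. Third, Theorem 1 covers budgets above $n/2$, but Theorem 2 does not. We have not optimized the logarithmic factors.

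## A Proofs of Propositions 1 and 2

**Proposition 1.** Let $O_t$ be the largest total mean of a $T$-set containing $L_t$, so that $R_T=O_0-O_T$. If $X_t$ is among the best $T-t$ unlabeled nodes, then $O_{t+1}=O_t$. Otherwise it replaces the worst of them. In both cases $O_t-O_{t+1}=\Delta_t(T)$. ∎

**Proposition 2.** (a) For the first claim, take $|B|=1$. For the second, take $|B|=T$. Either $|W|\ge T$, or every denominator is at most $\sqrt{3T}$.

(b) The Caro–Wei inequality gives $\sum_{v\in B}(1+d_B(v))^{-1}\le\alpha$. Taking $W=\emptyset$ and applying Cauchy–Schwarz proves the first bound.

The second bound is trivial if $\mathcal C_T\ge T$. Otherwise let $j=\lfloor(T/\mathcal C_T)^{2/3}\rfloor$ and build $W$ in $j$ rounds. In each round, delete from $G$ the current $W$ and enough nodes of $A$ to make $T$ deletions. Then add to $W$ a smallest maximal independent set of the remaining graph. This set dominates the remaining graph. Hence $|W|\le j\mathcal C_T\le T$, and each node of $B\setminus W$ has at least $j$ neighbors in $W$. The objective is at most $2j\mathcal C_T+T/\sqrt{1+j}$, which gives the claim.

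(c) Let $b_0=\min\{T,(s-T)_+\}$. If $b_0>0$, choose $A$ and $B$ among the independent nodes, with $|B|=b_0$. The objective is at least $|W|+b_0/\sqrt{1+|W|}\gtrsim b_0^{2/3}$. With (a), this gives the lower bound.

For the upper bound, the clique nodes of $B$ contribute at most $\sqrt T$. Suppose $B$ has $b$ other nodes. If $b>2(s-T)_+$, then $A$ contains at least $b/2$ clique nodes, so these $b$ nodes contribute at most $\sqrt{2b}$. Otherwise $b\le2b_0$, and we let $W$ consist of $\lceil b^{2/3}\rceil$ clique nodes. ∎

## B Proofs of Lemmas 1 and 2

### B.1 Confidence intervals

Let $\xi_t(v)=\sum_{s<t}a_{X_sv}(Y_{s,v}-\mu_v)$. For each real $y$, the process $\exp(y\xi_t(v)-y^2d_{L_t}(v)/2)$ is a supermartingale. Ville's inequality gives, for each $d_0>0$,
$$\mathbb P\big(\exists t:\ d_{L_t}(v)\le d_0,\ |\xi_t(v)|\ge\sqrt{8\Lambda d_0}\big)\le2(2n)^{-4}.\tag{3}$$
Take a union bound over $v$ and over the powers of two $d_0\in[2,2n]$. With probability at least $1-n^{-2}$, all intervals contain their means at all times. The failure event contributes at most $1/n$ to the expected regret. In B.2 we assume that the current intervals contain their means, and in B.3 that all intervals do.

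### B.2 Exploring steps

Fix a step, let $h<|P|$, and put $\tau=\tau_t(h)$. We claim that any distribution $q$ on unlabeled nodes with $\max_xq_x\le1/h$ satisfies
$$\sum_xq_x(\tau-\mu_x)_+\le8|\mathcal E|\frac{D(h)}h+4\sum_xq_xc_x+\frac4{n^2}.\tag{4}$$

For $\mu_x<\tau$, let $\gamma_x=\max\{\tau,\theta\}-\mu_x$. Nodes with $\gamma_x\le4c_x$ or $\gamma_x\le4/n^2$ are covered by the last two terms. Group the other nodes by the scale $\epsilon$ for which $\gamma_x\in[4\epsilon,8\epsilon)$.

Consider a group of $m\ge1$ nodes. Its members have means above $\theta-8\epsilon$, and the best $h$ unlabeled nodes have strictly larger means. Hence $|Q_\epsilon|\ge h+m$. There are two cases.

- If $\tau\ge\theta+\epsilon$, the best $h$ nodes have $l_v\le\theta$ and $u_v\ge\tau$, so they lie in $F_\epsilon$.
- Otherwise each member has $u_x-l_x\ge\theta-c_x-\mu_x\ge3\gamma_x/4-\epsilon\ge\epsilon$, so it lies in $F_\epsilon$.

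Thus $K_\epsilon(h)\ge\min\{h,m\}$. The group has probability at most $\min\{h,m\}/h$, so it contributes at most $8D(h)/h$. This proves (4).

Now let $t<T$ be an exploring step, and let $q=z/h_t$. Then $\sum_xq_xc_x\le D_t/h_t$.

If $T_t\le T$, then $\Delta_t(T)\le\Delta_t(T_t)$. By (4) with $h=h_t$, its conditional expectation is $O(\Lambda D_t/h_t+n^{-2})$.

If $T_t>T$, use (4) with $h=T-t<h_t$. We have $D_t/h_t\le D(h)/h$, and the minimality of $h_t$ gives $D(h)\le\eta(T)$. The conditional expectation is therefore $O(\Lambda\eta(T)/(T-t)+n^{-2})$. These terms sum to $O(\Lambda^2\eta(T)+1/n)$.

### B.3 Leader steps

For $y\in[0,1]$, let $m(y)$ count the leader steps $t<T$ with $\mu_{X_t}\le y<\tau_t(T-t)$. The leader steps contribute $\int_0^1m(y)\,dy$ to the regret. We claim that
$$\min\{m(y),m(y')\}\le\frac{4\eta(T)}{y'-y}\qquad\text{whenever }y'-y\ge n^{-2}.\tag{5}$$

Assume $m(y')\ge1$. At the first step $t$ counted by $m(y')$, at least $T-t$ unlabeled nodes have means above $y'$. At least $m(y')$ of the $T-t$ remaining labels go to other nodes. So there is a set $S$ of $m(y')$ nodes outside $L_T$ with means above $y'$.

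Group the steps counted by $m(y)$ by the scale $\epsilon$ for which $y'-\mu_{X_t}\in[\epsilon,2\epsilon)$. Each such scale exceeds $(y'-y)/2$. Consider a group of $m$ steps at the time $t$ of its first step, and put $h=T-t\ge m$. At this time
$$\theta\le\mu_{X_t}\le\min\{y,\ y'-\epsilon\}.$$
This has three consequences.

- The best $h$ unlabeled nodes have means above $y$. They and the leader lie in $P$, so $h<|P|$.
- The $m$ nodes selected in the group have means in $(\theta-\epsilon,y]$, so $|Q_\epsilon|\ge h+m$.
- Nodes of $S$ have $l_v\le y'-\epsilon$ and $u_v>y'$, so $S\subseteq F_\epsilon$.

Since the algorithm selected the leader, $\epsilon\min\{m,m(y')\}\le D(h)\le\eta(T)$. Dividing by $\epsilon$ and summing over the scales proves (5).

By (5), the set $\{y:m(y)\ge k\}$ has diameter at most $4\eta(T)/k+n^{-2}$. Summing over $1\le k\le T$ gives $\int_0^1 m(y)\,dy\lesssim\Lambda\eta(T)+1/n$. Together with Proposition 1, B.1 and B.2, this proves Lemma 1. ∎

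### B.4 Proof of Lemma 2

Let $\hat g_t=\epsilon_t^2\pi_{X_t}$, whose conditional expectation is $g_t/h_t$. Then
$$\mathbb E\sum_{t\in\mathcal T}D_t/h_t=\mathbb E\sum_{t\in\mathcal T}\Psi_t\hat g_t.$$
It suffices to show that the $\hat g_t$ in one band $(\epsilon,i)$ always sum to $O(\Lambda^2)$.

Within a band the sets $F_t$ decrease, because the intervals are nested. For $v$ in the first set, let $b_v$ be the size of the last set containing $v$. The $j$-th last node to leave has $b_v\ge j$, so $\sum_v1/b_v\lesssim\Lambda$. By (2), a node receives total weight at most $64\Lambda/\epsilon^2+1$ at the steps where it belongs to $F_t$. Therefore
$$\sum_t\hat g_t=\epsilon^2\sum_v\sum_{t:v\in F_t}\frac{a_{X_tv}}{|F_t|}\le(64\Lambda+1)\sum_v\frac1{b_v}\lesssim\Lambda^2.\qquad∎$$

## C Proof of Lemma 3

This proof holds on every run and does not require the intervals to contain the means. When considering one exploring step, we omit its index and write $Q=Q_\epsilon$.

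### C.1 Separation of bands

Call a node of $Q$ *coarse* if its interval has length at least $8\epsilon$. There are at most $K/8$ coarse nodes. This is clear if $8\epsilon>1$. Otherwise, the maximality of $\epsilon K$ gives $K_{8\epsilon}(h)\le K/8$. The first two terms defining $K_{8\epsilon}(h)$ are at least $K$, so $|F_{8\epsilon}|\le K/8$. Every coarse node lies in $F_{8\epsilon}$.

Let $t<t'$ be steps of a chain, and use primes for quantities at $t'$. Suppose $i'\ge i+17$. Then every node of $Q'$ had $u_v\ge(i+9)\epsilon>\theta+8\epsilon$ at step $t$, and so was coarse. This gives $K'\le K/8$, which is impossible for steps of one type.

Hence $i'\le i-17$, and $\theta'<(i-16)\epsilon$. A node of $Q$ that is not coarse has $l_v>(i-16)\epsilon$ for as long as it is unlabeled. Consequently,
$$\text{every node of $Q$ that is not coarse belongs to }L_{t'}.\tag{6}$$
There are at least $h+7K/8$ such nodes. This proves (a).

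### C.2 A sample of poorly observed nodes

Let $\kappa\ge1$. Call $U\subseteq V$ *$\kappa$-affordable* at step $t$ if $U\setminus L_t$ has size at most $\kappa h_t$ and total cost at most $\kappa D_t$. In that case
$$\sum_{x\in U\setminus L_t}\pi_x\le\kappa g_t/\epsilon^2.\tag{7}$$
Indeed, start from $z=\mathbf 1_{U\setminus L_t}/\kappa$ and raise coordinates in $P$ until $\sum_xz_x=h_t$. The result is feasible for the linear program.

For the given chain, let $k=\lceil\frac12\min_jK_{t_j}\rceil$. At each of its steps, $K/4<k\le\lceil K/2\rceil\le h$. Also $\epsilon k\ge D/2$.

Fix a step $t$ of the chain and a $\kappa$-affordable set $U$. We claim that there is a set $B\subseteq F_t$ of $k$ nodes, none coarse, such that
$$\sum_{v\in B}\big(1+d_{L_t\cup U\cup B\cup W}(v)\big)\lesssim\frac{k(\kappa g_t+\Lambda)}{\epsilon^2}\qquad\text{for every $W$ with }|W|\le D_t.\tag{8}$$

At least $7|F_t|/8$ nodes of $F_t$ are not coarse, and their number is at least $k$. Draw $B$ uniformly among their $k$-subsets. For unlabeled $x$, put $w_x=\sum_{v\in B}a_{xv}$, so that $\mathbb Ew_x\le8k\pi_x/7$.

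Exponential moments under sampling without replacement are at most those under sampling with replacement [16, Theorem 4]. Thus $\mathbb Ee^{w_x}\le e^{(e-1)\mathbb Ew_x}\le e^{2k\pi_x}$. A union bound and Markov's inequality show that, with probability at least $1-1/8-2/7$,
$$w_x\le2k\pi_x+2\Lambda\ \text{ for all unlabeled }x,\qquad\sum_{x\in U\setminus L_t}w_x\le4k\sum_{x\in U\setminus L_t}\pi_x.$$

Fix such a set $B$. We bound the contributions to (8) separately.

- The nodes of $L_t$ contribute at most $64k\Lambda/\epsilon^2$, by (2).
- The nodes of $U\setminus L_t$ contribute at most $4k\kappa g_t/\epsilon^2$, by (7).
- The set $B\cup W$ has at most $2K$ nodes and is $10$-affordable. Its unlabeled nodes contribute at most $20kg_t/\epsilon^2+4K\Lambda$.

This proves (8).

### C.3 Applying the graph parameter

Suppose a budget $T$ and a set $U$ satisfy the following conditions:

- $U$ is $\kappa$-affordable at every step of the chain;
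- $Nk\le T$ and $D\ge C_0\sqrt\Lambda\,\Phi(T)$;
- either $|U|\ge T+Nk$ or $|U\cap L_{t_1}|\ge T$.

We show that
$$\Psi\lesssim\frac{\kappa\,\Phi(T)^2}{N^2D}.\tag{9}$$

Let $B_j$ satisfy (8) at step $t_j$. By (6), $B_j\subseteq L_{t_{j'}}$ for $j'>j$. The sets $B_j$ are therefore disjoint, and their union $B$ has size $Nk$. By the third condition, we can choose $A\subseteq U\setminus B$ of size $T$.

Let $W$ attain the minimum in Definition 2 for $(A,B)$. Then $|W|\le\Phi(T)\le D$, and Jensen's inequality gives
$$\Big(\frac{Nk}{\Phi(T)}\Big)^2\le\frac1{Nk}\sum_{v\in B}\big(1+d_{A\cup B\cup W}(v)\big).$$
For $v\in B_j$, inequality (8) accounts for all neighbors except those in later sets $B_{j'}$. By the symmetry of the weights and (2), these contribute
$$\sum_{j<j'}\sum_{v\in B_j}d_{B_{j'}}(v)\le\sum_{j'}\sum_{x\in B_{j'}}d_{L_{t_{j'}}}(x)\le\frac{64Nk\Lambda}{\epsilon^2}.$$
With $g=\max_jg_{t_j}$, we obtain $N^2D^2/\Phi(T)^2\lesssim\kappa g+\Lambda$. For large enough $C_0$, the left side absorbs the term $\Lambda$. Since $\Psi\le2D/g$, this proves (9).

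**Part (b) for $N=1$.** Let $U$ consist of $L_{t_1}$, any $h$ nodes of $P$, and $K$ further nodes of $Q$. This set is $9$-affordable and has size $T_{t_1}+K$. Apply (9) with $T=T_{t_1}$.

**Part (b) for $N\ge2$.** Apply (9) to the chain $t_2,\dots,t_N$, with $T=T_{t_1}$, $U=L_{t_2}$ and $\kappa=1$. By (a), we have $|U|\ge T$ and
$$(N-1)k\le\sum_{j\ge2}h_{t_j}\le T_{t_N}-T_{t_1}\le T,$$
where $k$ now refers to the shorter chain. The claim follows because $N-1\ge N/2$.

**Part (c).** By (a), $Nk\le\sum_jh_{t_j}\le T$. Let $U$ be any set of $2T$ nodes. Costs are at most $1$ and $D\le D_{t_j}\le h_{t_j}$, so $U$ is $\kappa$-affordable with $\kappa=2T/D$. Apply (9). ∎

## D Proof of Theorem 1

### D.1 Upper bound

Every exploring step has target $T$. Let $D_*=C_0\Lambda\Phi(T)$. The steps with $D_t\le D_*$ contribute $O(\Lambda D_*)$ to $\sum_tD_t/h_t$, since $h_t=T-t$.

Let $\mathcal T$ contain the other exploring steps. Lemma 3(b) with $N=1$ gives $\Psi_t\lesssim\Phi(T)^2/D_t$ on $\mathcal T$. By Lemma 3(a) there is no chain of length two, so each type meets at most $17$ bands.

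For each scale, the sum of these bounds over types is geometric and is $O(\Phi(T)^2/D_*)$. The sum over bands in Lemma 2 is therefore $O(\Phi(T))$. Lemmas 1 and 2 and Proposition 2(a) give $\mathbb ER_T\lesssim\Lambda^3\Phi(T)$.

### D.2 Lower bound

Let $(A,B)$ attain the maximum in Definition 2. Write the objective as $|W|+f(W)$, and let $W_0$ minimize it. Then $W_0$ is disjoint from $A\cup B$. Put
$$y_v=1+d_{A\cup B\cup W_0}(v),\qquad\epsilon_v=y_v^{-1/2},\qquad f_0=\sum_{v\in B}\epsilon_v.$$

Removing any $x\in W_0$ increases $f$ by at least $1$. We have $a_{xv}/y_v\le1/2$, and $(1-z)^{-1/2}\le1+z$ on $[0,1/2]$. Hence
$$|W_0|\le\sum_{x\in W_0}\sum_{v\in B}\big[(y_v-a_{xv})^{-1/2}-y_v^{-1/2}\big]\le\sum_{v\in B}\frac{d_{W_0}(v)}{y_v^{3/2}}\le f_0.$$
It follows that $f_0\ge\Phi(T)/2$.

Consider the following prior. Nodes of $A$ have mean $1/2$. Each $v\in B$ has mean $1/2\pm\epsilon_v/4$, with independent fair signs. All other nodes have mean $0$. Call $v\in B$ *misplaced* if it has a positive sign and is outside $L_T$, or a negative sign and is in $L_T$. With $W=L_T\setminus(A\cup B)$, identity (1) at $\tau=1/2$ gives
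$$R_T=\frac{|W|}2+\frac14\sum_{v\text{ misplaced}}\epsilon_v.$$

Let $E_v$ be the event $1+d_{L_T}(v)\le4/\epsilon_v^2$. If it fails, the term of $v$ in $f(W_0\cup W)$ is less than $\epsilon_v/2$. The optimality of $W_0$ gives $f_0\le|W|+f(W_0\cup W)$, and so
$$\sum_{v\in B}\epsilon_v\mathbf 1_{E_v}\ge f_0-2|W|.$$

Fix $v$. Stop the experiment after $T$ steps, or earlier when it selects a node that violates $E_v$, before that step's observations arrive. The total precision of the observations of $v$, including its own label, is then at most $4/\epsilon_v^2$. The laws of the stopped experiment under the two signs of $v$ have KL divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The stopped experiment determines both $E_v\cap\{v\in L_T\}$ and $E_v\cap\{v\notin L_T\}$. Writing $\mathbb P_\pm$ for the laws given the sign of $v$, we get
$$\mathbb P(v\text{ misplaced})\ge\tfrac12\mathbb P_+(E_v,\,v\notin L_T)+\tfrac12\mathbb P_-(E_v,\,v\in L_T)\ge\tfrac12\big(\mathbb P(E_v)-\tfrac12\big).$$
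Combining the last three displays,
$$\mathbb ER_T\ge\mathbb E\Big[\frac{|W|}2+\frac18\Big(\frac{f_0}2-2|W|\Big)\Big]\ge\frac{f_0}{16}\ge\frac{\Phi(T)}{32}.\qquad∎$$

## E Proof of Theorem 2

Let $\lambda=H^{1/14}$. Run Algorithm 1 with $\eta(T')=2C_0\sqrt\Lambda\,\lambda\Phi(T')$ for $T'\le H$, and with infinite tolerances beyond $H$.

Fix $T\le H$, and let $\mathcal T$ be the set of exploring steps with $T_t\le T$. Lemma 3(b) with $N=1$ shows that $g_t>0$ on $\mathcal T$. Divide $\mathcal T$ into $O(\Lambda^3)$ classes according to type and $\lfloor\log_2T_t\rfloor$.

Within a class, keep one step with the largest information ratio in each band. Order these ratios as $\psi_1\ge\psi_2\ge\cdots$. Among the first $r$ kept steps, those with the most common value of $i_t\bmod17$ form a chain of length $N\ge r/17$. This chain has $\Psi\ge\psi_r$. Writing $\phi=\Phi(T_{t_1})$, it also has
$$D\ge D_{t_1}/2\ge C_0\sqrt\Lambda\,\lambda\phi.$$

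If $\phi\le\lambda^2\Phi(T)$, then Lemma 3(b) gives
$$\psi_r\lesssim\frac{\phi}{\lambda r^2}\le\frac{\lambda\Phi(T)}{r^2}.$$
Otherwise $D\ge C_0\sqrt\Lambda\,\lambda^3\Phi(T)$. Lemma 3(c) and Proposition 2(a) then give
$$\psi_r\lesssim\frac T{\lambda^6r^2}\le\frac{\lambda\sqrt T}{r^2}\lesssim\frac{\lambda\Phi(T)}{r^2}.$$

Thus each class contributes $O(\lambda\Phi(T))$ to the sum over bands in Lemma 2. Lemmas 1 and 2 yield $\mathbb ER_T\lesssim\Lambda^6\lambda\Phi(T)$. The lower bound in Theorem 1 completes the proof. ∎

## F Proof of Theorem 3

The graph has an uncertain set $Z_0$ and layers $Z_1,\dots,Z_J$. Later layers are more informative about $Z_0$ and have lower means. The first budget forces the algorithm to label many nodes of $Z_0$. The intermediate budgets prevent it from learning their means from the layers, and the last budget penalizes it for labeling them blindly. Throughout, $H$ is sufficiently large.

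### F.1 Construction

For a power of two $\rho$, let $J=2\log_2\rho$ and
$$(\epsilon,m)=\begin{cases}(1,\ \rho^{14})&\text{in the weighted case},\\(1/\rho,\ \rho^{16})&\text{in the unweighted case}.\end{cases}$$
Take the largest $\rho$ with $Jm\le H$, and let $n=2H$. Then $J\asymp\Lambda$. For $0\le j\le J$, define
$$s=m/\rho^4,\qquad r_j=2^{-j}\rho^2\sqrt m,\qquad p_j=\frac1{\rho\epsilon r_j},\qquad q_j=2^{-j}s.$$
In both cases $\epsilon\sqrt m=\rho^7$. It follows that
$$r_J=\sqrt m,\qquad q_j=\frac{\rho r_j}\epsilon=\frac1{p_j\epsilon^2},\qquad\sqrt{s/p_J}=r_0,\qquad\frac s{\sqrt{p_jm}}=\sqrt{r_Jr_j}\le r_j.\tag{10}$$

Let $|Z_0|=s$ and $|Z_j|=m$ for $1\le j<J$. The layer $Z_J$ contains the remaining nodes, of which there are at least $m$. Assign weight $1$ between distinct nodes outside $Z_0$, weight $p_j$ between $Z_0$ and $Z_j$ for $j\ge1$, and weight $p_J$ between distinct nodes of $Z_0$. This defines the weighted graph. For the unweighted graph, keep each edge independently with probability equal to its weight.

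In either graph, let $e(S,B)=\sum_{v\in B}d_S(v)$, and let $\bar e(S,B)$ be its value in the weighted graph. We may assume that for all $S,B\subseteq V$,
$$\tfrac12\bar e(S,B)-\zeta(|S|+|B|)\le e(S,B)\le2\bar e(S,B)+\zeta(|S|+|B|),\tag{11}$$
where $\zeta=0$ in the weighted case and $\zeta=4\Lambda$ in the unweighted case. Indeed, in the latter case $e(S,B)$ is a sum of independent variables in $[0,2]$. By Chernoff's bound, each inequality fails with probability at most $(2n)^{-2(|S|+|B|)}$. These probabilities sum to less than $1$ over nonempty $S$ and $B$. We fix a graph satisfying (11).

### F.2 Regret with a known budget

Let $T_0=s/4$ and $T_j=jm$ for $1\le j\le J$. We claim that $\Phi(T_j)\lesssim\Lambda r_j$.

Given $A$ and $B$, take $W=\emptyset$. The nodes of $B\setminus Z_0$ form a clique and contribute at most $\sqrt{Jm}\lesssim\Lambda r_j$. Let $B_0=B\cap Z_0$, where we may assume $|B_0|\ge2$.

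- For $j=0$, put $S=B_0$ and $p=p_J$.
- For $j\ge1$, put $S=A\cap(Z_j\cup\dots\cup Z_J)$ and $p=p_j$. Then $|S|\ge m-s\ge m/2$.

In both cases $|B_0|\le|S|$, and $\bar e(S,\{v\})\ge p|S|/2$ for each $v\in B_0$. Apply (11) to $S$ and the set of $v\in B_0$ with $d_S(v)<p|S|/8$. It shows that this set has at most $16\zeta/p$ nodes. So $B_0$ contributes
$$O\big(\zeta/p+|B_0|/\sqrt{p|S|}\big)=O(\Lambda r_j),$$
where we used (10) and the fact that $1/p\le r_j$ in the unweighted case. This proves the claim, and Theorem 1 gives
$$\mathcal R^*(G,T_j)\lesssim\Lambda^4r_j.\tag{12}$$

### F.3 Regret with an unknown budget

Give each node of $Z_0$ mean $(1+\epsilon)/2$ or $(1-\epsilon)/2$, independently and with equal probabilities. Call these nodes *good* and *bad*, respectively. For $j\ge1$, give the nodes of $Z_j$ mean $1/2-j\epsilon/(4J)$.

Let $\delta=\Lambda^{-5}$. Suppose that under this prior, one algorithm satisfies
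$$\mathbb ER_{T_j}\le\delta\rho r_j=\delta\epsilon q_j\qquad\text{for all }0\le j\le J.\tag{13}$$
Among its first $T_0$ labels, let $n_j$ count the nodes of $Z_j$ for $j\ge1$, and let $n_-$ count the bad nodes.

For $j\ge1$, at least $T_j$ nodes have means no smaller than that of $Z_j$. Applying (1) and (13) at $T_{j-1}$ and at $T_J$ gives
$$\mathbb En_j\le8J\delta q_j\quad(2\le j\le J),\qquad\mathbb En_-\le4\delta q_J.\tag{14}$$
With probability at least $1-e^{-s/8}$, there are at least $T_0$ good nodes. Applying (1) and (13) at $T_0$ gives
$$\mathbb E\sum_{j\ge1}n_j\le2\delta s+se^{-s/8}\le3\delta s=6\delta q_1.$$
By (10), these bounds imply $\mathbb E\sum_{j\ge1}p_jn_j\le8J^2\delta/\epsilon^2$. Markov's inequality now shows that, with probability at least $1/2$,
$$\sum_{j\ge1}n_j\le12\delta s,\qquad\sum_{j\ge1}p_jn_j\le32J^2\delta/\epsilon^2.\tag{15}$$

Let $M=\lceil q_J/\Lambda^2\rceil$. On the event (15), the first $T_0$ labels include at least $M$ nodes of $Z_0$. Let $B$ consist of the first $M$ of them, and let $S=B\cup(L_{T_0}\setminus Z_0)$. By (11),
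$$e(S,B)\le2M\Big(p_JM+\sum_{j\ge1}p_jn_j\Big)+\zeta(2M+12\delta s)\lesssim\frac M{\Lambda^2\epsilon^2}.$$
To bound the $\zeta$ term, we used $s=q_J/\epsilon^2$ and $\epsilon^{-2}\ge\Lambda^3$, both of which hold in the unweighted case.

When a node of $B$ is selected, all earlier labeled nodes lie in $S$. So at least $M/2$ nodes of $B$ have $d_{L_t}(v)\le d_0:=C/(\Lambda\epsilon)^2$ when selected, for a universal constant $C$.

The posterior is a product over nodes. The log-odds that an unlabeled $v\in Z_0$ is good equal
$$\epsilon\sum_{t'<t}a_{X_{t'}v}\big(Y_{t',v}-\tfrac12\big)=\epsilon\,\xi_t(v)\pm\tfrac12\epsilon^2d_{L_t}(v).$$
By (3), outside an event of probability $n^{-2}$, this has absolute value $O(\Lambda^{-1/2})\le1$ whenever $d_{L_t}(v)\le d_0$.

Hence the expected number of steps $t<T_0$ that select a node of $Z_0$ with log-odds at most $1$ is at least $(1/2-n^{-2})M/2\ge M/5$. At each such step, the selected node is bad with conditional probability at least $1/(1+e)>1/4$. Therefore
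$$\mathbb En_-\ge\frac M{20}\ge\frac{q_J}{20\Lambda^2},$$
which contradicts (14).

So every algorithm violates (13) for some $j$, and (12) gives $\operatorname{Price}(G,H)\gtrsim\rho/\Lambda^9$. Finally, $\rho\gtrsim(H/\Lambda)^{1/14}$ in the weighted case and $\rho\gtrsim(H/\Lambda)^{1/16}$ in the unweighted case. ∎
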